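# Testing the tail dependence of a group of variables with the help of its subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CLEF algorithm asks whether a group of $d$ variables can be large simultaneously only after it has accepted all proper subgroups. Its tests on the coefficient of tail dependence $\eta$ do not use this knowledge. We determine how much it is worth. Regressing the Hill estimator of the group on those of its subgroups gives a rank-based test of $\eta=1$ that is locally asymptotically maximin among all tests. With $k$ joint exceedances and a joint tail coefficient bounded away from zero and one, the uncorrected test detects values of $1-\eta$ of order $k^{-1/2}$. The corrected test detects values of order $\sqrt d\,2^{-d}k^{-1/2}$, and no test can improve on this order. For exchangeable groups, the optimal variance has a closed form and the factor $\sqrt d$ disappears.

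*Keywords:* multivariate extremes; asymptotic dependence; Hill estimator; maximin tests; inclusion–exclusion

## 1 Introduction

A river authority may know that any two out of three stations can flood together and still need to find out whether all three can. The same question arises for insurance lines or pollutant concentrations whenever a group of variables is enlarged one member at a time. By the time a large group is examined, much has already been learned about its parts.

The CLEF algorithm of Chiapino and Sabourin [4] proceeds in this way: a group becomes a candidate once all its proper subgroups have been accepted. Chiapino, Sabourin and Segers [5] supply it with formal stopping criteria. In particular, they test whether the Ledford–Tawn coefficient $\eta$ [10] of the candidate equals one, extending the bivariate procedures of Peng [13] and Draisma et al. [6]. On the basis of simulations, they recommend the Hill estimator.

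Other methods for finding dependent groups rely on hidden regular variation [15] or on sparse projections and information criteria [12, 3]. Bias corrections for estimators of $\eta$ are available [9], as are high-dimensional expansions of empirical tail dependence functions [2]. To our knowledge, the attainable power of the stopping test has not been determined.

CLEF returns the correct list if and only if it accepts every dependent group and rejects every *minimal* group that is not dependent. The alternatives that matter are therefore those in which the candidate fails while all its proper subgroups remain dependent. How well can these be detected?

We answer in three steps. First, we correct the Hill estimator by means of any family of accepted subgroups and compute the local power of the resulting test. Second, we show that no test has a larger guaranteed power. Third, we find the exact worst-case order, $d\,4^{-d}$, of the variance when all subgroups are used.

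Several ingredients have precedents. Ahmed and Einmahl [1] improve the Hill estimator of a marginal tail index using Hill estimators of related variables. Lower bounds for tail index estimation through local asymptotic normality appear in Drees [7]. That lower-order intersection probabilities constrain the highest one is the theme of Linial and Nisan [11] and, for extremal coefficients, of Schlather and Tawn [14].

Section 2 sets up the notation and Section 3 introduces the test. Its optimality is the subject of Section 4. Its variance is studied in Section 5 and evaluated for the logistic model in Section 6. Section 7 discusses the scope of the results. All proofs are in Appendix A.

## 2 Tail dependence coefficients and exceedance patterns

Label the candidate group $\alpha=\{1,\dots,d\}$, with $d\ge2$. Let $\boldsymbol X\sim F$ have continuous margins and put $U_j=1-F_j(X_j)$. We assume that $s^{-1}\mathbb P[\boldsymbol U/s\in\cdot\,]$ converges vaguely on $[0,\infty]^d\setminus\{\boldsymbol\infty\}$ to a measure $\Lambda$ as $s\downarrow0$. This measure has Lebesgue margins. It is the image of $\mathrm d\tau\,H(\mathrm d\boldsymbol v)$ under $(\tau,\boldsymbol v)\mapsto\tau/\boldsymbol v$, where $\tau>0$ and $H$ is a finite angular measure.

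For non-empty $\beta\subset\alpha$, write $M_\beta(\boldsymbol y)=\max_{j\in\beta}y_j$ and
$$
r_\beta(\boldsymbol x)=\Lambda\{y_j\le x_j,\ j\in\beta\}=\int\min_{j\in\beta}x_jv_j\,H(\mathrm d\boldsymbol v),\qquad \rho_\beta=r_\beta(\boldsymbol 1).
$$
The group $\beta$ is tail dependent if $\rho_\beta>0$. Its coefficient of tail dependence $\eta_\beta$ is defined by
$$
q_\beta(s):=\mathbb P[M_\beta(\boldsymbol U)\le s]=s^{1/\eta_\beta}\mathcal L_\beta(s),\tag{1}
$$
with $\mathcal L_\beta$ slowly varying at zero.

The null hypothesis is $\rho:=\rho_\alpha>0$. We observe $n$ independent copies of $\boldsymbol X$ and let $k=k(n)\to\infty$. Put $m=k/\rho$, the number of marginal exceedances that yields about $k$ joint ones.

**Condition 1 (No ties).** $\Lambda\{y_i=y_j<\infty\}=0$ for $i\ne j$.

**Condition 2 (Negligible bias).** For some $\gamma>0$, we have $k=o(n^{2\gamma/(1+2\gamma)})$ and, for every $\beta$,
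$$
\sup_{\boldsymbol x\in[0,1]^\beta}\bigl|s^{-1}\mathbb P[U_j\le sx_j,\ j\in\beta]-r_\beta(\boldsymbol x)\bigr|=O(s^\gamma),\qquad s\downarrow0 .
$$

Both follow from the conditions used in [5, Section 3]. Under Condition 1, dominated convergence shows that $r_\beta$ is differentiable at $\boldsymbol 1$, with partial derivatives
$$
\dot\rho_{j,\beta}=\Lambda\{y_j=M_\beta\le1\},\qquad \sum_{j\in\beta}\dot\rho_{j,\beta}=\rho_\beta.\tag{2}
$$

The *exceedance pattern* of $\boldsymbol y$ is the set $\{j:y_j\le1\}$, and $N$ denotes its size. For $S\neq\varnothing$, let $p_S$ be the $\Lambda$-mass of the points with pattern $S$, and put $\lambda=\sum_Sp_S$. Note that $\int N\,\mathrm d\Lambda=d$. Define
$$
g_\beta=\mathbb 1\{M_\beta\le1\}-\sum_{j\in\beta}\dot\rho_{j,\beta}\,\mathbb 1\{y_j\le1\}.\tag{3}
$$
This function depends only on the pattern and has integral zero.

Let $\mathcal B$ be a family of proper subgroups of $\alpha$ with at least two elements each. These are the subgroups whose tail dependence is trusted. Put $\mathcal A=\mathcal B\cup\{\alpha\}$, and let $\Sigma$ be the Gram matrix of $(g_\beta)_{\beta\in\mathcal A}$ in $L^2(\Lambda)$. It is the asymptotic covariance matrix of the empirical joint tail coefficients found in [5, Section 4]. Its entries are polynomials in the numbers $\rho_\beta$ and $\dot\rho_{j,\beta}$, $\beta\subset\alpha$.

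**Condition 3 (Non-degeneracy).** The matrix $\Sigma$ is invertible.

This holds whenever all $p_S$ are positive, because the functions $S\mapsto\mathbb 1\{\beta\subset S\}$ are linearly independent. Our results are expressed through
$$
\sigma^2_{\mathcal B}=\frac1\rho\min_{\boldsymbol c}\int\Bigl(g_\alpha+\sum_{\beta\in\mathcal B}c_\beta g_\beta\Bigr)^2\mathrm d\Lambda=\frac{1}{\rho\,(\Sigma^{-1})_{\alpha\alpha}}.\tag{4}
$$
For $\mathcal B=\varnothing$, this is the asymptotic variance of the Hill estimator, which satisfies $\sigma^2_\varnothing\ge(1-\rho)^2$ [5, Section 6].

## 3 Coefficient of tail dependence: corrected Hill estimator

Let $R_{ij}$ be the rank of $X_{ij}$ in decreasing order within the $j$th variable, and put $\widehat M_{i,\beta}=\max_{j\in\beta}R_{ij}$. Let $\widehat m$ be the $(k+1)$th smallest of the $\widehat M_{i,\alpha}$. The Hill estimator of [5] is
$$
\widehat\eta^H=\frac1k\sum_{i=1}^n\log_+(\widehat m/\widehat M_{i,\alpha}).
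$$
At the same threshold, compute the centred Hill statistics
$$
\widehat\xi_\beta=\frac1k\sum_{i=1}^n\bigl\{\log(\widehat m/\widehat M_{i,\beta})-1\bigr\}\,\mathbb 1\{\widehat M_{i,\beta}\le\widehat m\},\qquad\beta\in\mathcal A .
$$

Replacing $\Lambda$ by $\widehat\Lambda=\widehat m^{-1}\sum_i\delta_{\boldsymbol R_i/\widehat m}$ in (2)–(4) gives a minimizer $\widehat{\boldsymbol c}$ and a variance estimate $\widehat\sigma^2_{\mathcal B}$. By (2), no finite differences are needed. The corrected estimator is
$$
\widehat\eta_{\mathcal B}=\widehat\eta^H+\sum_{\beta\in\mathcal B}\widehat c_\beta\,\widehat\xi_\beta .
$$
With $z_\delta=\Phi^{-1}(1-\delta)$, we reject tail dependence of $\alpha$ if
$$
\widehat\eta_{\mathcal B}<1-z_\delta\,\widehat\sigma_{\mathcal B}\,k^{-1/2}\qquad\text{or}\qquad\widehat\eta^H<1-k^{-1/4}.\tag{5}
$$
The second clause has no effect on local power. It makes the test consistent against every fixed alternative under which $\widehat\eta^H$ converges to a value below one.

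**Definition.** A sequence $(F_n)$ of distributions with continuous margins is a *local alternative of size* $u\ge0$ to $F$ if it has the following properties.

1. The sequence $F_n^{\otimes n}$ is contiguous with respect to $F^{\otimes n}$.
2. Under $F_n$, every $\beta\in\mathcal B$ is tail dependent, and (1) holds for $\alpha$ with $1/\eta_\alpha=1+u/\sqrt k$.
3. For all $\beta\in\mathcal A$ and $\epsilon>0$, the slowly varying functions of $F_n$ satisfy
$$
\sup_{0<t\le1}t^\epsilon\left|\frac{\mathcal L_{n,\beta}(tm/n)}{\mathcal L_{n,\beta}(m/n)}-1\right|=o(k^{-1/2}).\tag{6}
$$

Requirement (6) says that the bias remains negligible beyond the chosen threshold. By Condition 2, $F$ is itself a local alternative of size zero.

**Proposition 1.** *Let $F$ satisfy $\rho>0$ and Conditions 1–3. Under every local alternative of size $u$,*
$$
\sqrt k\,(\widehat\eta_{\mathcal B}-1)\rightsquigarrow\mathcal N(-u,\sigma_{\mathcal B}^2),\qquad\widehat\sigma_{\mathcal B}=\sigma_{\mathcal B}+o_{\mathbb P}(1).
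$$
*The test (5) has asymptotic level $\delta$ and asymptotic power $\Phi(u/\sigma_{\mathcal B}-z_\delta)$.*

## 4 Optimality of the stopping criterion

The test uses one threshold and one statistic per subgroup. A competitor could use entire Hill plots, the angles of the extreme points, or the raw observations. None of this raises the power that can be guaranteed.

Let $\mathcal F$ be the class of distributions that satisfy Conditions 1 and 2 and have the same coefficients $\rho_\beta$ and $\dot\rho_{j,\beta}$ as $F$, for all $j\in\beta\subset\alpha$. The variance $\sigma_{\mathcal B}^2$ is constant on $\mathcal F$.

**Proposition 2.** *In the setting of Proposition 1, let $\varphi_n$ be any tests such that $\limsup_n\mathbb E_{F'}\varphi_n\le\delta$ for every $F'\in\mathcal F$. Then, for every $u>0$,*
$$
\inf_{F'\in\mathcal F}\ \inf_{(F'_n)}\ \limsup_{n\to\infty}\mathbb E_{F_n'}\varphi_n\le\Phi(u/\sigma_{\mathcal B}-z_\delta),
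$$
*where $(F_n')$ ranges over the local alternatives of size $u$ to $F'$. The test (5) attains the bound.*

Taking $\mathcal B=\varnothing$ supports the recommendation in [5]: the Hill test is maximin if nothing is assumed about the subgroups. This always covers pairs, and hence the Hill test of [6].

## 5 Asymptotic variance and group size

Write $\sigma^2_{\mathrm{all}}$ for (4) when $\mathcal B$ contains all proper subgroups with at least two elements. This is the situation at every step of CLEF.

**Proposition 3.**

*(a) Under Condition 1, if $\rho>0$, then*
$$
\sigma^2_{\mathrm{all}}\le\frac{\min\{4(d+1)^2,\ 100\,d\}}{\rho\,4^{d}} .
$$

*(b) There is an absolute constant $c>0$ such that, for every $d\geq2$, some distribution satisfying Conditions 1–3 has $\rho\ge1/4$ and $\sigma^2_{\mathrm{all}}\ge c\,d\,4^{-d}$.*

Propositions 1–3 locate the detection boundary for groups with $\rho\ge1/4$. Let $\delta<1/2$. The test (5) has asymptotic power at least $1-\delta$ whenever $u\ge40z_\delta\sqrt d\,2^{-d}$. No test of asymptotic level $\delta$ can guarantee power above $1/2$ when $u\le z_\delta\sqrt{cd}\,2^{-d}$. In comparison, the uncorrected Hill test needs $u\ge z_\delta(1-\rho)$ to reach power $1/2$, whatever the size of the group.

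For exchangeable groups, more can be said. Recall from [4, 5] the conditional tail dependence coefficient $\kappa_\alpha=\rho/\Lambda\{N\ge d-1\}$.

**Proposition 4.** *Suppose that $\Lambda$ is exchangeable, that Condition 1 holds and that all $p_S$ are positive. Then*
$$
\sigma^2_{\mathrm{all}}=\frac1\rho\Bigl(\sum_{S\ne\varnothing}\frac1{p_S}-\frac1\lambda\Bigr)^{-1}\le\frac{2+o(1)}{\rho\,4^d},\tag{7}
$$
*where the $o(1)$ term depends only on $d$ and vanishes as $d\to\infty$. If $d\ge3$ and $\mathcal B$ consists only of the $d$ subgroups of size $d-1$, then*
$$
\sigma^2_{\mathcal B}\le\frac{1-\kappa_\alpha}{\{1+(d-1)\kappa_\alpha\}^2}.\tag{8}
$$

Thus $\kappa_\alpha$, which provides a competing stopping criterion in [5], also controls how precisely $\eta_\alpha=1$ can be tested. The sum $\sum_S1/p_S$ is familiar from the highest-order interaction in a contingency table.

The source of the gain is the identity
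$$
\Pi(s):=\frac1s\,\mathbb P\bigl[\#\{j:U_j\le s\}\text{ is odd}\bigr]=\sum_{\beta\ne\varnothing}(-2)^{|\beta|-1}\chi_\beta(s),\qquad\chi_\beta(s)=\frac{q_\beta(s)}s,\tag{9}
$$
obtained by expanding $\prod_j(1-2\,\mathbb 1\{U_j\le s\})$. A change in $\chi_\alpha$ alone is magnified $2^{d-1}$ times in the frequency of odd patterns.

Although Proposition 1 keeps $d$ fixed, this effect does not require a sample size exponential in $d$. Let $\widehat\Pi_l$ be $1/l$ times the number of observations having an odd number of ranks $R_{ij}\le l$.

**Proposition 5.** *Let $F$ have continuous margins, and let $l$ be an integer with $1\le l\le n/2$. If $\chi_\beta(l/n)=\chi_\beta(2l/n)$ for all non-empty $\beta\subsetneq\alpha$, then*
$$
\mathbb E\left|\frac{\widehat\Pi_{2l}-\widehat\Pi_l}{(-2)^{d-1}}-\{\chi_\alpha(2l/n)-\chi_\alpha(l/n)\}\right|\le\frac{8d}{2^d\sqrt l}.
$$

*Remark.* Since $0\le\Pi\le d$, the function $\chi_\alpha$ varies by at most $d\,2^{1-d}$ over any range on which all other $\chi_\beta$ are constant. If $\rho>d\,2^{1-d}$, the subgroups must therefore drift eventually for $\chi_\alpha$ to reach zero. The weight $t^\epsilon$ in (6) allows this to happen beyond the range of the data.

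## 6 Numerical illustration

For the symmetric logistic model with dependence parameter $1/2$, a pattern of size $l$ has mass
$$
p_S=\sum_{i=0}^l(-1)^{i+1}\binom li\sqrt{d-l+i}.
$$
The table evaluates the asymptotic variances from the formulas above.

| $d$ | $\rho$ | Hill, $\sigma^2_\varnothing$ | Bound (8) | All subgroups, (7) |
|---|---|---|---|---|
| 2 | 0.586 | 0.293 | n/a | 0.293 |
| 3 | 0.489 | 0.375 | 0.073 | 0.049 |
| 4 | 0.443 | 0.419 | 0.031 | 0.010 |
| 5 | 0.414 | 0.448 | 0.016 | 0.0023 |
| 6 | 0.395 | 0.469 | 0.0098 | 0.00052 |

The variance falls by a factor of about 8 for triples and about 900 for groups of six.

## 7 Conclusion

The accepted subgroups change the attainable precision of the CLEF stopping test by a factor that is exponential in the group size. A regression of Hill statistics captures the whole of the guaranteed gain. It involves only groups that the algorithm has already visited.

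The results have three limitations. The gain concerns alternatives in which the subgroups satisfy (6); if they also weaken over the range of the data, the correction may cancel the signal. The optimality is of maximin type and does not assert efficiency at each individual distribution. Finally, we have not studied the finite-sample behaviour of the estimated weights $\widehat c_\beta$. When $k$ is small compared to $2^d$, a smaller family $\mathcal B$ or the fixed weights of Proposition 5 may be preferable.

## Appendix A: Proofs

For a function $f$ on $[0,\infty]$ with bounded support, write
$$
A_\beta f(\boldsymbol y)=f(M_\beta)-\sum_{j\in\beta}\dot\rho_{j,\beta}f(y_j),\qquad g_{\beta,t}=A_\beta\mathbb 1_{[0,t]}.
$$
Norms are taken in $L^2(\Lambda)$.

### Proof of Proposition 1

Put $Y_{ij}=(n/m)\{1-F_j(X_{ij})\}$, always using the margins of $F$, and
$$
\mathbb G_nf=m^{-1/2}\sum_{i=1}^n\{f(\boldsymbol Y_i)-\mathbb E_Ff(\boldsymbol Y)\}.
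$$
By Condition 2, uniformly in $\boldsymbol x\in[0,3]^\beta$,
$$
r_{n,\beta}(\boldsymbol x):=\tfrac nm\,\mathbb P_F[\boldsymbol Y_\beta\le\boldsymbol x]=r_\beta(\boldsymbol x)+o(m^{-1/2})\max_jx_j.\tag{10}
$$

*Step 1: expansion under $F$.* Let
$$
\widehat D_\beta(t)=m^{-1}\#\{i:\widehat M_{i,\beta}\le mt\},\qquad Z_\beta(t)=\sqrt m\,\{\widehat D_\beta(t)-\rho_\beta t\}.
$$
We use the standard argument of [8]. The process $\boldsymbol x\mapsto\mathbb G_n\mathbb 1\{\boldsymbol y_\beta\le\boldsymbol x\}$ is asymptotically tight and equicontinuous on $[0,3]^\beta$ by [16, Theorem 19.28]. Indeed, the sets form a VC class, the summands are $O(m^{-1/2})$, and the increments have variance at most $\|\boldsymbol x-\boldsymbol x'\|_1$.

Fix $\epsilon\in(0,1)$, and let $\widehat x_j$ be the $\lfloor mt\rfloor$th smallest of the $Y_{ij}$. Then
$$
\widehat D_\beta(t)=r_{n,\beta}(\widehat{\boldsymbol x})+m^{-1/2}\,\mathbb G_n\mathbb 1\{\boldsymbol y_\beta\le\widehat{\boldsymbol x}\}.
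$$
For $\beta=\{j\}$, this gives $\sqrt m(\widehat x_j-t)=-\mathbb G_n\mathbb 1\{y_j\le t\}+o_{\mathbb P}(1)$ uniformly on $[\epsilon,2]$. Using (10) and the differentiability and homogeneity of $r_\beta$, we get
$$
\sup_{\epsilon\le t\le2}|Z_\beta(t)-\mathbb G_ng_{\beta,t}|=o_{\mathbb P}(1).\tag{11}
$$
In particular, $\widehat t:=\widehat m/m\to1$ in probability.

To handle small $t$, note that the sets $\{i:R_{ij}\le mt\}$ and $\{i:Y_{ij}\le t\}$ are nested. Their symmetric difference has expected size at most $2\sqrt{mt}$. The count $\#\{i:M_\beta(\boldsymbol Y_i)\le t\}$ has variance at most $mt$. Together with (10), this gives
$$
\mathbb E_F|Z_\beta(t)|\le C\sqrt t,\qquad0<t\le2.\tag{12}
$$

By Fubini's theorem,
$$
\sqrt{\rho k}\;\widehat\xi_\beta=\int_0^{\widehat t}Z_\beta(t)\,\frac{\mathrm dt}t-Z_\beta(\widehat t\,).
$$
Put $f_\epsilon(s)=\{-\log(s\vee\epsilon)-1\}\mathbb 1\{s\le1\}$. By (11) and (12), for every $a>0$,
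$$
\lim_{\epsilon\downarrow0}\limsup_{n}\mathbb P\bigl[\,|\sqrt{\rho k}\,\widehat\xi_\beta-\mathbb G_nA_\beta f_\epsilon|>a\bigr]=0.\tag{13}
$$

Consistency of the empirical joint tail functions and $\widehat t\to1$ give $\widehat\Lambda\to\Lambda$ vaguely, in probability. By Condition 1, the sets in (2) and (3) are continuity sets of $\Lambda$. Condition 3 then yields consistency of $\widehat{\boldsymbol c}$ and $\widehat\sigma_{\mathcal B}$.

By contiguity, consistency also holds under $F_n$. So does (13): otherwise, letting $\epsilon\downarrow0$ slowly along a subsequence would produce events whose probability vanishes under $F$ but not under $F_n$.

*Step 2: the drift under $F_n$.* Let $\nu_n=nm^{-1/2}(\mathbb P_{F_n}-\mathbb P_F)$, a signed measure for one observation. The squared Hellinger distance between $F_n$ and $F$ is $O(1/n)$, since otherwise the product measures would separate along a subsequence. Hence $|\mathbb P_{F_n}(B)^{1/2}-\mathbb P_F(B)^{1/2}|\le Cn^{-1/2}$ for all events $B$, and
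$$
|\nu_n(B)|\le2C\{\tfrac nm\mathbb P_F(B)\}^{1/2}+C^2m^{-1/2}.\tag{14}
$$

For $t\in[\epsilon,1]$, choose $a_j$ with $\mathbb P_{F_n}[X_j>a_j]=mt/n$, and put $x_j=(n/m)\mathbb P_F[X_j>a_j]$. Then $x_j=t+O(m^{-1/2})$. Writing $q_{n,\beta}$ for the function (1) under $F_n$, we have
$$
\tfrac nm\,q_{n,\beta}(mt/n)=r_{n,\beta}(\boldsymbol x)+m^{-1/2}\nu_n\{X_j>a_j,\ j\in\beta\}.
$$
By (14), replacing the last event by $\{M_\beta(\boldsymbol Y)\le t\}$ changes its $\nu_n$-measure by $o(1)$. Treating singletons first, as in Step 1, we obtain
$$
\sqrt m\,\{\tfrac nm\,q_{n,\beta}(mt/n)-\rho_\beta t\}=\nu_ng_{\beta,t}+o(1)
$$
uniformly on $[\epsilon,1]$. The numbers $b_{n,\beta}=\nu_ng_{\beta,1}$ are bounded by (14). Therefore (6) yields
$$
\nu_ng_{\beta,t}=b_{n,\beta}\,t+\mathbb 1\{\beta=\alpha\}\,u\sqrt\rho\;t\log t+o(1).
$$
Since $A_\beta f_\epsilon=\int_\epsilon^1g_{\beta,t}\,\mathrm dt/t-g_{\beta,1}$, it follows that
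$$
\nu_nA_\beta f_\epsilon=-u\sqrt\rho\;\mathbb 1\{\beta=\alpha\}+O\bigl(\epsilon(1+|\log\epsilon|)\bigr)+o(1).
$$

*Step 3: the limit.* Under $F_n$, the vector $((\mathbb G_n-\nu_n)A_\beta f_\epsilon)_\beta$ is a centred sum of independent terms of size $O(m^{-1/2})$. By (14) and vague convergence, its covariance matrix tends to the Gram matrix of the $A_\beta f_\epsilon$. Lindeberg's theorem applies.

As $\epsilon\downarrow0$, we have $A_\beta f_\epsilon\to A_\beta f_0$ in $L^2(\Lambda)$. Now $\int f_0=0$ and $\int f_0^2=1$. For $0<\tau\le a\le b$, we also have $f_0(\tau/b)=f_0(\tau/a)+\log(b/a)$. Hence
$$
\int_0^\infty f_0(\tau/a)f_0(\tau/b)\,\mathrm d\tau=\min(a,b).
$$
Integrating with respect to $H$ gives $\int f_0(M_\beta)f_0(M_{\beta'})\,\mathrm d\Lambda=\rho_{\beta\cup\beta'}$. The Gram matrix of the $A_\beta f_0$ is therefore $\Sigma$.

By (13), $\sqrt k\,\widehat{\boldsymbol\xi}\rightsquigarrow\mathcal N(-u\boldsymbol e_\alpha,\Sigma/\rho)$, where $\boldsymbol e_\alpha$ is the unit vector indexed by $\alpha$. At most $d$ observations share a value of $\widehat M_{i,\alpha}$, so $\widehat\eta^H-1=\widehat\xi_\alpha+O(1/k)$. Slutsky's lemma completes the proof. ∎

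### Proof of Proposition 2

We construct a member of $\mathcal F$ whose large components are nearly equal, and let the tail index of its radius depend on the angle.

*Step 1: the null distribution.* Fix $0<w<1/2$ and put
$$
a(s)=(1+w-2ws)\,\mathbb 1\{s\le1\},\qquad\text{so that}\quad\int_0^\infty a(s)\,\mathrm ds=1.
$$
Draw $\boldsymbol y$ from $\lambda^{-1}\Lambda$ restricted to $\{N\ge1\}$, and let $\Theta$ be an independent uniform variable on $(0,1)$. With $V_j=a(y_j)$, define
$$
X_j=V_j/\Theta\ \text{ if }V_j>0,\qquad X_j=-\Theta\ \text{ otherwise}.\tag{15}
$$
The law $F^w$ of this vector has continuous margins, and $\mathbb P[X_j>x]=1/(\lambda x)$ for $x\ge2$. Condition 2 holds with zero error for small $s$, with
$$
r^w_\beta(\boldsymbol x)=\int\min_{j\in\beta}x_ja(y_j)\,\mathrm d\Lambda .
$$
Condition 1 holds because $a$ is strictly decreasing on $[0,1]$. Homogeneity gives $\Lambda\{y_j=M_\beta\le t\}=\dot\rho_{j,\beta}t$, whence
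$$
\partial_jr^w_\beta(\boldsymbol 1)=\int a(M_\beta)\mathbb 1\{y_j=M_\beta\}\,\mathrm d\Lambda=\dot\rho_{j,\beta},\qquad r_\beta^w(\boldsymbol 1)=\rho_\beta .
$$
Thus $F^w\in\mathcal F$.

The Gram matrix $\Sigma_w$ of $(A_\beta a)_{\beta\in\mathcal A}$ tends to $\Sigma$ as $w\downarrow0$, so it is invertible for small $w$. The bounded function $h=\rho\sum_\beta(\Sigma_w^{-1})_{\alpha\beta}A_\beta a$ satisfies
$$
\int h\,A_\beta a\,\mathrm d\Lambda=\rho\,\mathbb 1\{\beta=\alpha\}\quad(\beta\in\mathcal A),\qquad\|h\|^2=\rho^2(\Sigma_w^{-1})_{\alpha\alpha}.\tag{16}
$$

*Step 2: the perturbation.* Put $e_n=u/\sqrt k$, $b=1+2w$ and $\tau=n\Theta/(\lambda m)$, so that $Y_j=\tau/V_j$ in the tail region. On $\{\tau\le b\}$, replace $\tau$ by $b(\tau/b)^{1/(1+e_nh(\boldsymbol y))}$. Call the resulting law of $\boldsymbol X$ $\widetilde F_n$.

In the experiment where all pairs $(\boldsymbol y_i,\tau_i)$ are observed, the log-likelihood ratio is
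$$
\sum_{i:\tau_i\le b}\bigl[\log\{1+e_nh(\boldsymbol y_i)\}-e_nh(\boldsymbol y_i)E_i\bigr],\qquad E_i=\log(b/\tau_i).
$$
Under the null distribution, the number of terms is binomial with mean $\lambda bm$. Given the indices involved, the $E_i$ are standard exponential and independent of the $\boldsymbol y_i$. A Taylor expansion shows that the sum converges weakly to $\mathcal N(-I_w/2,I_w)$, where
$$
I_w=u^2b\,\|h\|^2/\rho\ \longrightarrow\ u^2/\sigma^2_{\mathcal B},\qquad w\downarrow0.
$$
Le Cam's first lemma gives contiguity. The Neyman–Pearson lemma and Le Cam's third lemma give
$$
\limsup_n\mathbb E_{\widetilde F_n}\varphi_n\le\Phi(\sqrt{I_w}-z_\delta).\tag{17}
$$

*Step 3: the joint tails of $\widetilde F_n$.* For $\max_jx_j\le b/(1+w)$, we have
$$
J_\beta(\boldsymbol x):=\tfrac nm\,\mathbb P_{\widetilde F_n}[\boldsymbol Y_\beta\le\boldsymbol x]=\int b\,\Bigl\{b^{-1}\min_{j\in\beta}x_ja(y_j)\Bigr\}^{1+e_nh}\mathrm d\Lambda .
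$$
Let $m^{-2}\le t\le1$ and $\ell=1+|\log t|$, so that $e_n\ell\to0$ uniformly. The minimum in the integrand is either zero or of order $t$ when $x_j=t\{1+O(e_n\ell)\}$. For such $\boldsymbol x$,
$$
J_\beta(\boldsymbol x)=r_\beta^w(\boldsymbol x)+e_nt\Bigl\{\log t\int h\,a(M_\beta)\,\mathrm d\Lambda+C_\beta\Bigr\}+O(te_n^2\ell^2),
$$
with constants $C_\beta$ that do not depend on $n$ or $t$. By monotonicity, the solution of $J_{\{j\}}(x_j)=t$ lies in this range and satisfies
$$
x_j/t=1-e_n\Bigl\{\log t\int h\,a(y_j)\,\mathrm d\Lambda+C_{\{j\}}\Bigr\}+O(e_n^2\ell^2).
$$
Substitute these solutions, differentiate $r_\beta^w$ at $\boldsymbol 1$ and apply (16). For $\beta\in\mathcal A$, the functions (1) of $\widetilde F_n$ satisfy
$$
\frac{\widetilde q_{n,\beta}(mt/n)}{mt/n}=\rho_\beta+e_nC'_\beta+\mathbb 1\{\beta=\alpha\}\,\rho\,e_n\log t+o(e_n\ell).\tag{18}
$$
Since $t^{e_n}=1+e_n\log t+O(e_n^2\ell^2)$, this gives (6) on $[m^{-2},1]$ with the required exponents.

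*Step 4: the far tail.* We first note that $\rho<1$, and that $\rho<\rho_\beta$ for $\beta\in\mathcal B$. Indeed, $\rho_\beta=\rho$ forces $M_\beta=M_\alpha$ almost everywhere. For singletons, this would contradict Condition 1. For $\beta\in\mathcal B$, it would give $g_\beta=g_\alpha$, contradicting Condition 3.

Let $s_n=1/(mn)$ and $q(s)=\widetilde q_{n,\alpha}(s_n)(s/s_n)^{1+e_n}$ for $s\le s_n$. By (18), $q'<1$ for large $n$. Let $\boldsymbol U$ be the vector with uniform margins associated with $\widetilde F_n$, and modify it as follows.

- If all coordinates are at most $s_n$, replace them by one common draw from the density proportional to $q'$ on $(0,s_n)$.
- Otherwise, replace those coordinates that are at most $s_n$ by one common draw from the density proportional to $1-q'$ on $(0,s_n)$.

The margins remain uniform. Transform back to the margins of $\widetilde F_n$ and call the result $F_n^w$. The sample changes with probability at most $nds_n=d/m\to0$, so contiguity and (17) persist.

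The functions (1) are unchanged for $s\ge s_n$. For $s\le s_n$, they equal
$$
q(s)+\theta_{n,\beta}\{s-q(s)\},\qquad\theta_{n,\beta}=\frac{\widetilde q_{n,\beta}(s_n)-q(s_n)}{s_n-q(s_n)}\to\frac{\rho_\beta-\rho}{1-\rho}.
$$
Since $\theta_{n,\alpha}=0$, we have $1/\eta_\alpha=1+e_n$, and $\mathcal L_{n,\alpha}$ is constant on $(0,s_n]$. Each $\beta\in\mathcal B$ is tail dependent for large $n$, and
$$
|\mathcal L_{n,\beta}(tm/n)-\mathcal L_{n,\beta}(s_n)|\le e_n|\log t|,\qquad t\le m^{-2}.
$$
As $\sup_{t\le m^{-2}}t^\epsilon|\log t|\to0$, requirement (6) holds on all of $(0,1]$. Thus $(F^w_n)$ is a local alternative of size $u$ to $F^w$.

Letting $w\downarrow0$ in (17) proves the bound. Proposition 1 shows that (5) attains it. ∎

### Proof of Proposition 3(a)

A function $\psi$ of the pattern with $\psi(\varnothing)=0$ has a unique expansion
$$
\psi(S)=\sum_{\varnothing\ne\beta\subset S}\psi_\beta,\qquad\text{in which}\qquad\psi_\alpha=\sum_S(-1)^{d-|S|}\psi(S).
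$$
Since $g_{\{j\}}=0$, we have
$$
\sum_{|\beta|\ge2}\psi_\beta g_\beta=\psi-\sum_jb_j\mathbb 1\{y_j\le1\},\qquad b_j=\sum_{\beta\ni j}\psi_\beta\dot\rho_{j,\beta}.\tag{19}
$$
Hence $\sqrt\rho\,\sigma_{\mathrm{all}}$ is at most the norm of (19) divided by $|\psi_\alpha|$. With $S_j=\{i:y_i<y_j\}$, formula (2) and Condition 1 give
$$
b_j=\int_{\{y_j\le1\}}\{\psi(S_j\cup\{j\})-\psi(S_j)\}\,\mathrm d\Lambda.\tag{20}
$$

First take $\psi=\mathbb 1\{N\text{ is odd}\}$. Then $|\psi_\alpha|=2^{d-1}$ and $|b_j|\le1$. The squared norm of (19) is at most
$$
\int_{\{N\ge1\}}(1+N)^2\,\mathrm d\Lambda\le\frac{(d+1)^2}d\int N\,\mathrm d\Lambda=(d+1)^2 .
$$
This proves the first bound.

Next take $\psi=(-1)^{d-N}\omega_N$, where $\omega_l=\frac ld\binom dl$. By Vandermonde's identity,
$$
\psi_\alpha=\frac12\binom{2d}d\ge\frac{4^d}{4\sqrt d}.
$$
As $j$ runs through the pattern of $\boldsymbol y$, the size of $S_j$ takes each of the values $0,\dots,N-1$ once. Since $\Lambda\{N\ge l\}\le d/l$, equation (20) yields
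$$
\sum_j|b_j|\le\sum_{l=1}^d(\omega_l+\omega_{l-1})\,\Lambda\{N\ge l\}\le2\sum_{l=1}^d\frac dl\,\omega_l\le2^{d+1}.
$$
Moreover, $\|\psi\|^2\le d\max_{l\geq1}\omega_l^2/l\le4^{d-1}$. The norm of (19) is therefore at most $\frac52\,2^d$, and $\sqrt\rho\,\sigma_{\mathrm{all}}\le10\sqrt d\,2^{-d}$. ∎

### Proof of Proposition 3(b)

We construct a model in which a change of the margins imitates most of the alternating signal in (9).

*Step 1: reduction to weighted lists.* Consider non-empty ordered lists $\pi=(j_1,\dots,j_l)$ of distinct indices. Give them non-negative weights such that the lists containing any given index have total weight one. Let $p_S$ be the weight of the lists with underlying set $S$, and put $\rho_\beta=\sum_{S\supset\beta}p_S$. Let $\dot\rho_{j,\beta}$ be the weight of the lists that contain $\beta$ and in which $j$ comes last among the elements of $\beta$.

These coefficients are limits of those of distributions satisfying Conditions 1 and 2. To see this, fix $0<\theta<1$. Associate with $\pi$ an atom of $H$ of the same weight, with $v_{j_i}=\theta^i$ and all other coordinates zero. Add atoms on the axes to restore $\int v_j\,\mathrm dH=1$. Apply (15) with $\boldsymbol V$ drawn from the normalized $H$, and let $\theta\uparrow1$.

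If all $p_S$ are positive, (4) is continuous in the coefficients. It therefore suffices to find weighted lists with all $p_S>0$, $\rho>1/4$ and $\rho\sigma^2_{\mathrm{all}}\ge c\,d\,4^{-d}$.

*Step 2: duality.* Let $\nu$ be a signed measure on the non-empty patterns such that $|\nu g_\alpha|=1$ and $\nu g_\beta=0$ for all proper $\beta$. By (4) and the Cauchy–Schwarz inequality,
$$
\rho\,\sigma^2_{\mathrm{all}}\ge\Bigl(\sum_S\nu_S^2/p_S\Bigr)^{-1}.\tag{21}
$$
The measure $\nu^0_S=(-1)^{|S|}$ has these properties.

Split $\alpha$ into blocks of sizes $d_+=\lceil d/2\rceil$ and $d_-=\lfloor d/2\rfloor$. Put $s_j=1$ on the first block and $s_j=-1$ on the second. For a list $\pi$ with initial segments $P_i=\{j_1,\dots,j_i\}$, define
$$
D_\pi=\sum_{i=1}^ls_{j_i}(\delta_{P_i}-\delta_{P_{i-1}}),
$$
discarding the mass at $\varnothing$. Let $D$ be the weighted sum of the $D_\pi$. Then
$$
D\{S\supset\beta\}=\sum_{j\in\beta}s_j\dot\rho_{j,\beta},\qquad D\{S\ni j\}=s_j,
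$$
so that $Dg_\beta=0$ for every $\beta$. We may thus add any multiple of $D$ to $\nu^0$ in (21).

*Step 3: lattice paths.* Our weights will be invariant under permutations within the blocks. A pattern is then described by its type $x=(i,i')$, the numbers of its elements in the two blocks, and the sum in (21) may be computed over types.

A list becomes an increasing lattice path starting at the origin. The measure $D_\pi$ has mass $2$ where a horizontal step is followed by a vertical one, mass $-2$ at turns of the opposite kind, and mass $\pm1$ at the endpoint. It vanishes elsewhere. The measure $\nu^0$ becomes $(-1)^{i+i'}B(x)$, where $B(x)=\binom{d_+}i\binom{d_-}{i'}$.

Partition $\mathbb Z^2$ into staircases by stepping horizontally from points with $i+i'$ odd and vertically from points with $i+i'$ even. For each integer $r\ge1$, cut the set $\{B\ge r\}$ into maximal staircase segments. Counting multiplicities, each type $x$ lies on exactly $B(x)$ segments.

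The total number $K$ of segments is the sum of the positive increments of $B$ along the staircases. Since binomial coefficients are unimodal,
$$
K\le2^{d_-}\max_i\binom{d_+}i+2^{d_+}\max_{i'}\binom{d_-}{i'}\le\frac{4\cdot2^d}{\sqrt d}.\tag{22}
$$

*Step 4: the weights.* The *direct path* to $x=(i,i')$ runs horizontally to the corner $(i,0)$ and then vertically to $x$. Ignoring empty paths, include the following.

1. For each segment, from $x$ to $x'$ say, take three paths of weight $1/(12K)$: the direct path to $x$ continued along the segment, the direct path to $x$, and the direct path to its corner.
2. For each non-zero type, take the direct paths to that type and to its corner. Give all these paths the same positive weight, with total at most $1/4$.
3. Take the direct paths to $(d_+,d_-)$ and to $(d_+,0)$, each with weight $1/4$.
4. Add weight on the direct paths to $(d_+,0)$ and $(0,d_-)$ until every index has total weight one.

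The first three items have total weight at most one, so the fourth is possible. We obtain $p_S>0$ for all $S$, $\rho>1/4$ and $\sum_Sp_S\le3$.

For a triple in item 1, the sum of the $D_\pi$ equals $2(-1)^{i+i'}$ along the segment, plus an error of total variation at most $13$. The error is carried by the corner, $x$ and $x'$, which are the endpoints of the three paths. Likewise, for each pair in items 2 and 3 and each path in item 4, the sum of the $D_\pi$ has total variation at most $4$ and is carried by the endpoints of those paths.

A path contributes its weight to $p$ at its endpoint. Consequently, $\nu=\nu^0-6KD$ satisfies $|\nu_x|\le78K\,p_x$ for every non-zero type $x$. By (21) and (22),
$$
\rho\,\sigma^2_{\mathrm{all}}\ge\frac1{3(78K)^2}\ge c\,d\,4^{-d}.\qquad∎
$$

### Proof of Proposition 4

The minimizing function in (4) is unique and hence symmetric. The symmetric combinations of the $g_\beta$, $|\beta|\ge2$, form a space of dimension $d-1$. They are functions of $N\in\{1,\dots,d\}$ with integral zero, so they make up all such functions.

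For such a function $\psi$, the coefficient of $g_\alpha$ is $\psi_\alpha=\langle\psi,\zeta\rangle$, where $\zeta(S)=(-1)^{d-|S|}/p_S$. The least value of $\|\psi\|^2$ subject to $\psi_\alpha=1$ is the reciprocal of the squared norm of $\zeta$ after centring. Since $|\int\zeta\,\mathrm d\Lambda|=1$, that squared norm is $\sum_S1/p_S-1/\lambda$. This proves the equality in (7).

For the inequality, use $\lambda\ge1$ and $\sum_S|S|p_S=d$. The Cauchy–Schwarz inequality and the law of large numbers for the binomial distribution give
$$
\sum_S\frac1{p_S}\ge\frac1d\Bigl(\sum_S\sqrt{|S|}\Bigr)^2=\bigl(\tfrac12+o(1)\bigr)4^d .
$$

For (8), take $\psi=\mathbb 1\{N=d\}-\kappa_\alpha\mathbb 1\{N\ge d-1\}$. Its expansion involves only groups of size $d-1$ and $d$. In (19), the $b_j$ are equal and sum to $\int\psi\,\mathrm d\Lambda=0$, so they vanish. Finally, $\psi_\alpha=1+(d-1)\kappa_\alpha$ and $\|\psi\|^2=\rho(1-\kappa_\alpha)$. ∎

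### Proof of Proposition 5

For each $j$, the sets $\{i:R_{ij}\le l\}$ and $\{i:U_{ij}\le l/n\}$ are nested, and their symmetric difference has expected size at most $\sqrt l$. The number of observations with an odd number of coordinates $U_{ij}\le l/n$ is binomial, with mean $l\,\Pi(l/n)\le dl$. Therefore
$$
\mathbb E|\widehat\Pi_l-\Pi(l/n)|\le(d+\sqrt d)/\sqrt l\le2d/\sqrt l .
$$
Apply this at $l$ and $2l$. By (9) and the assumption,
$$
\Pi(2l/n)-\Pi(l/n)=(-2)^{d-1}\{\chi_\alpha(2l/n)-\chi_\alpha(l/n)\},
$$
and the bound follows. ∎
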